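# On the Price of Determinism: A Cheeger Inequality for Orderly Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic classifier can be replaced by a deterministic one with the same aggregate rates, but the replacement may treat nearly identical inputs differently. We characterize how much of this disorder is unavoidable, for every data distribution without point masses and every distribution of similar inputs. Up to a square root, there is a single obstruction to preserving $m$ rates *exactly*: a heavy subgraph of the similarity graph with at most $m$ large eigenvalues. The result covers both individual fairness and repeated use with $Q$ variants of an input, where the upper bound gains a factor $\sqrt{\log Q}$. The constants in our lower and upper bounds are optimal. For log-concave data with diffusive perturbations, the square-root gap shrinks to a logarithm, in every dimension. The proof gradually decorrelates the classifier's coins, and gives a polynomial-time procedure on finite instance spaces.

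## 1 Introduction

Training under fairness or other rate constraints typically produces a stochastic classifier, while deployment often calls for a deterministic one. Cotter, Narasimhan and Gupta [1] showed that hashing the input removes the randomness at little cost in aggregate rates. They also observed that this misses much of the point. A hashed classifier still treats similar people differently, and a spammer can still defeat it by submitting many variants of one message. They call the missing property *orderliness*, and recover some of it by clustering before hashing. They ask whether this can be improved, and when accuracy can be had without losing orderliness.

The closest later work is by Wu, Chen and Liu [2]. They cluster with a locality-sensitive hash, and bound the disagreement of each pair of inputs, with a variance bound that depends on the largest cluster. Recent derandomizations for multicalibration and multi-group learning also fix one seed per cell of a partition [3, 4], and do not address orderliness. Without point masses, the classical theorems of Lyapunov and of Dvoretzky, Wald and Wolfowitz [5, 6] preserve finitely many rates exactly, but give no control over the decision regions. None of these results identifies what makes orderly derandomization possible on one distribution and impossible on another.

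We answer that question for disorder averaged over an arbitrary distribution of similar inputs. Section 2 defines $\mathrm{Price}_m$, the disorder that may have to be added to preserve $m$ rates exactly, and a spectral quantity $\beta_m$. Our first and main contribution is the inequality

$$\beta_m\;\le\;\mathrm{Price}_m\;\le\;3.2\sqrt{\beta_m\ln Q},$$

together with a sharp form of its upper bound. Here $Q$ is the number of similar inputs being compared. The same $m$ appears on both sides, and there is no additive error and no geometric assumption. Our second contribution, in Sections 3 and 4, extends the result to metrics that are not known in advance, and to ensembles with arbitrary outputs. Our third, in Section 5, is to prove the bounds sharp, and to nearly close the gap between them for log-concave data.

The spectral quantity is built from *threshold rank* [7, 8]. Higher-order Cheeger inequalities [9, 10] turn many large eigenvalues into many sparse cuts, but do not control the integrals of prescribed functions over those cuts. Rounding by correlated Gaussians comes from [11], and was used with approximate global constraints in [12]. The derivative identities we need are due to Plackett [13] and to Mossel and Neeman [14, 15]. The new step is to follow a constrained minimizer as the correlation changes, and to read the obstruction from its Hessian.

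## 2 Rates and Disorder

Let $\mathcal X$ be a standard Borel space with data distribution $\mu$. Except in Section 2.2, $\mu$ has no point masses. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A stochastic classifier is a measurable $f:\mathcal X\to[0,1]$, and a deterministic one is a measurable $\hat f:\mathcal X\to\{0,1\}$.

Every rate metric of [1] equals a constant plus $\langle g,f\rangle$ for some bounded $g$. Conversely, any $g$ with $|g|\le1$ arises from the error rate under the labels $\Pr\{y=1\mid x\}=(1-g(x))/2$. As in [1], each metric may have its own label distribution, so we call any bounded $g$ a *metric*.

Similarity is described by a distribution $\mathcal S$ over tuples $(x_1,\dots,x_Q)$, with $Q\ge2$ and each $x_i\sim\mu$. For individual fairness, take a pair of similar people. For repeated use, take a message and $Q-1$ variants of it. The *disorder* of a classifier is

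$$D(f):=\mathbb E_{\mathcal S}\Big[\max_i f(x_i)-\min_i f(x_i)\Big].$$

For a deterministic classifier, this is the probability that the decisions on a tuple are not unanimous. For a stochastic one, it is the smallest such probability over all ways of correlating its coins, attained by using one random threshold everywhere. We measure against this most favorable baseline.

**Definition 1** (Price of determinism).

$$\mathrm{Price}_m:=\sup_{f,\,g_1,\dots,g_m}\ \inf\Big\{D(\hat f)-D(f)\ :\ \langle g_l,\hat f\rangle=\langle g_l,f\rangle\text{ for all }l\in[m]\Big\}.$$

### 2.1 Lower Bound

A *subgraph* of $\mathcal S$ keeps at most one pair from each tuple, possibly at random. Formally, it is given by measurable weights $b_{ij}(x_1,\dots,x_Q)\ge0$ with $\sum_{i<j}b_{ij}\le1$. These define a symmetric measure $\sigma$ on $\mathcal X^2$ by

$$\int F\,d\sigma=\mathbb E_{\mathcal S}\sum_{i<j}b_{ij}\,\frac{F(x_i,x_j)+F(x_j,x_i)}2 .$$

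Write $|\sigma|\le1$ for its mass and $\sigma_1$ for its marginal. Its random walk operator is a self-adjoint contraction on $L^2(\sigma_1)$. The *threshold rank* $\operatorname{rank}_r(\sigma)$ is the dimension of this operator's spectral subspace for $(r,1]$. Equivalently, it is the largest dimension of a subspace on which the form

$$H_{\sigma,r}(\alpha):=\int\alpha(x)\alpha(x')\,d\sigma-r\int\alpha^2\,d\sigma_1$$

is positive definite.

**Definition 2** (Rigidity profile). For $r\in(0,1)$, let

$$R_m(r):=\sup\{|\sigma|:\operatorname{rank}_r(\sigma)\le m\},\qquad \beta_m:=\sup_{0<r<1}\frac{1-r}2\,R_m(r).$$

The profile is nondecreasing in $r$. For example, $R_1(r)$ is the mass of the heaviest subgraph with spectral gap at least $1-r$.

**Theorem 1.** *For every $\mathcal S$ and $m$, we have $\mathrm{Price}_m\ge\beta_m$.*

*Proof.* In Appendix A.1. □

A subgraph of threshold rank $m$ has only $m$ slowly varying directions, and $m$ metrics can forbid all of them. The rest of this section shows that nothing else can force disorder.

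### 2.2 Annealing the Coins

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $Z,Z_1,\dots,Z_Q$ be independent standard normals. For $r\in[0,1]$, put $G_i=\sqrt r\,Z+\sqrt{1-r}\,Z_i$. Let $u_r(p_1,\dots,p_Q)$ be the probability that the bits $\mathbf 1\{\Phi(G_i)<p_i\}$ are not unanimous. For a stochastic classifier $p$, define

$$U_r(p):=\mathbb E_{\mathcal S}\,u_r\big(p(x_1),\dots,p(x_Q)\big).$$

Then $U_1=D$, while $U_0$ is the disorder under independent coins.

Let $e_Q:=\mathbb E\max_iZ_i\le\sqrt{2\ln Q}$, and define

$$\kappa(r):=\begin{cases}\dfrac1{\pi\sqrt{1-r^2}}&Q=2,\\[2ex]\dfrac{e_Q}{\sqrt{2\pi r(1-r)}}&Q\ge3,\end{cases}\qquad\qquad B_m:=\int_0^1\kappa(r)\,R_m(r)\,dr .$$

**Theorem 2.** *Let $\mathcal X$ be finite. For every $f$ and $g_1,\dots,g_m$, there is a stochastic classifier $p$ with $\langle g_l,p\rangle=\langle g_l,f\rangle$ for all $l$, and*

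$$U_0(p)\le D(f)+B_m .$$

*If an additive $\varepsilon$ is allowed in this bound, then $p$ can be found, in exact real arithmetic, with $\mathrm{poly}(|\mathcal X|,Q,1/\varepsilon)$ evaluations of $U_r$ and its Hessian, and computations of null spaces and eigenvectors.*

*Proof.* In Appendices A.2–A.4. □

We lower $r$ from $1$ to $0$, keeping $p$ at a minimizer of $U_r$ subject to the rate constraints. Disorder accumulates on pairs whose coins are jointly pivotal, and these pairs form a subgraph $\sigma$. The same subgraph appears in the Hessian of $U_r$, which after rescaling is a negative multiple of $H_{\sigma,r}$. At a minimizer under $m$ linear constraints, the Hessian has at most $m$ negative eigenvalues. Hence $|\sigma|\le R_m(r)$.

The classifier $p$ is orderly even under independent coins, so *it needs no clustering*. Freezing one independent coin per point gives expected disorder at most $U_0(p)$. The mean squared error on $g_l$ is at most $\frac14\sum_x\mu(x)^2g_l(x)^2$, which is the point-mass term of unclustered hashing in [1].

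### 2.3 Upper Bound

Without point masses, the error disappears altogether. This is our main result.

**Theorem 3.** *For every $\mathcal S$, stochastic classifier $f$, metrics $g_1,\dots,g_m$ and $\varepsilon>0$, there is a deterministic $\hat f$ that matches all $m$ metrics exactly and has $D(\hat f)\le D(f)+B_m+\varepsilon$. Consequently,*

$$\beta_m\ \le\ \mathrm{Price}_m\ \le\ B_m\ \le\ 4e_Q\sqrt{\beta_m/\pi}\ \le\ 3.2\sqrt{\beta_m\ln Q}.$$

*Proof.* In Appendix A.5. □

This settles when accuracy comes at no cost in orderliness. Along any sequence of problems with bounded $Q$, where $m$ may grow arbitrarily, the price tends to zero **if and only if** $R_m(r)\to0$ for every fixed $r<1$.

## 3 Accuracy Versus Orderliness

Hashing does not need to know the metrics, and in exchange it is only approximate. The same profile governs this version of the problem. Call a random deterministic classifier *$k$-accurate* for $f$ if

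$$\mathbb E\,\langle g,\hat f-f\rangle^2\le\|g\|^2/k\qquad\text{for all }g\in L^2(\mu).$$

Up to a constant, this is the guarantee of hashing with $k$ equal clusters.

**Theorem 4.** *For every $f$, integer $k\ge1$ and $\varepsilon>0$, there is a finitely supported $k$-accurate $\hat f$ such that every draw has $D(\hat f)\le D(f)+B_k+\varepsilon$. Conversely, every $k$-accurate $\hat f$ for $f\equiv\frac12$ has*

$$\mathbb E\,D(\hat f)\ge\beta_m-Qm/k\qquad\text{for all }m.$$

*Proof.* In Appendix A.6. □

In particular, the obstruction of Theorem 1 persists when small errors are allowed.

## 4 Stochastic Ensembles

Consider deterministic predictors $\hat f_1,\dots,\hat f_n$, chosen with probabilities $\lambda_1,\dots,\lambda_n$. Their outputs may lie in any standard Borel space, which covers the regression and multiclass tasks of [1]. A metric is now $\mathbb E_\mu L(x,\hat f(x))$ for a bounded $L$, and $D$ is still the probability that a tuple is not unanimous.

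**Theorem 5.** *For any $m$ metrics and $\varepsilon>0$, there is a selector $j:\mathcal X\to[n]$ such that $\hat f(x):=\hat f_{j(x)}(x)$ matches the ensemble's metrics exactly, and*

$$D(\hat f)\le\sum_j\lambda_jD(\hat f_j)+\Big(1+\sum_j\lambda_j\log_2\tfrac1{\lambda_j}\Big)B_{m+1}+\varepsilon .$$

*Proof.* In Appendix A.7. □

## 5 Examples

The lower bound can hold with equality. Take $Q=2$ and $m\ge1$, and let $x_2$ equal $x_1$ with probability $\rho\in(0,1)$ and be independent of it otherwise. Every deterministic classifier then has disorder at most $(1-\rho)/2$. The whole graph has $\operatorname{rank}_\rho=1$, so $\mathrm{Price}_m=\beta_m=(1-\rho)/2$.

### 5.1 Gaussian Data

The upper bound is also sharp.

**Theorem 6.** *Fix $m\ge1$, $Q\ge2$ and $\rho\in(0,1)$. Let $x_1,\dots,x_Q$ be jointly Gaussian standard vectors in $\mathbb R^d$, with cross-covariances $\rho I$. Then, as $d\to\infty$,*

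$$u_\rho(\tfrac12,\dots,\tfrac12)\ \le\ \mathrm{Price}_m\ \le\ B_m\ \le\ \int_\rho^1\kappa(r)\,dr+o(1).$$

*For $Q=2$, both ends tend to $\arccos(\rho)/\pi$. For every $Q$, both limits are asymptotic to $e_Q\sqrt{2(1-\rho)/\pi}$ as $\rho\to1$.*

*Proof.* In Appendix A.8. □

Thus $B_m$ cannot be replaced by $cB_m$ with $c<1$, for any $Q$. The proof also gives $\beta_m\le(1-\rho)/2+o(1)$, so both the square root and the factor $\sqrt{\ln Q}$ in Theorem 3 are necessary.

This example separates the optimum from clustering. Take $Q=2$ and $f\equiv\frac12$, and give pairwise independent fair bits to the cells $c$ of a fixed or random clustering, as in [1, 2]. The positive rate has variance $v=\frac14\mathbb E\sum_c\mu(c)^2$. Gaussian hypercontractivity [16] gives $\Pr\{x_1,x_2\in c\}\le\mu(c)^{2/(1+\rho)}$. By Jensen's inequality, the expected disorder is at least

$$\tfrac12\Big(1-(4v)^{(1-\rho)/(1+\rho)}\Big).$$

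As $v\to0$, this tends to $\frac12$, the disorder of fresh coins, uniformly in $d$. At any fixed accuracy, Theorem 4 adds at most $\arccos(\rho)/\pi+o(1)$ as $d\to\infty$, for every $f$.

### 5.2 Log-Concave Data

For log-concave data, the profile determines the price up to a logarithm.

**Theorem 7.** *Let $\mu=e^{-V}dx$ on $\mathbb R^d$, with $V$ smooth and convex. Let $(x_1,x_2)$ be the positions at times $0$ and $t>0$ of the stationary diffusion with generator $\Delta-\nabla V\cdot\nabla$. With $W_m:=\sup_r\sqrt{1-r}\,R_m(r)$,*

$$\frac{W_m}{32}\ \le\ \mathrm{Price}_m\ \le\ \frac2\pi\,W_m\ln\frac e{W_m}.$$

*Proof.* In Appendix A.9. □

The constants do not depend on $d$, $V$, $t$ or $m$.

## 6 Conclusions and Future Work

Determinism, exact rates and orderliness are compatible precisely when the similarity graph has no heavy subgraph of low threshold rank.

Several questions remain. Our price is a worst case over classifiers and metrics, and a particular problem may be cheaper. Our algorithm is polynomial in the size of an explicit finite instance space, while Theorem 3 is an existence result. We do not know how to learn a compact classifier with the same guarantee from samples. Finally, we have not determined the best dependence on the ensemble weights in Theorem 5.

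## A Proofs

### A.1 Lower Bound

*Proof of Theorem 1.* Suppose that $\operatorname{rank}_r(\sigma)\le m$. Let $(\psi_l)$ be an orthonormal basis, in $L^2(\sigma_1)$, of the spectral subspace for $(r,1]$, and put $\gamma_l=\psi_l\,d\sigma_1/d\mu$. Since $\sigma_1\le(Q/2)\mu$, we have $\|\gamma_l\|^2\le Q/2$. By the spectral theorem, every bounded $\alpha$ satisfies

$$\int\alpha(x)\alpha(x')\,d\sigma\le r\int\alpha^2d\sigma_1+(1-r)\sum_l\langle\gamma_l,\alpha\rangle^2. \tag{1}$$

Apply this to $s=2\hat f-1$. A tuple whose kept pair is split is not unanimous, so

$$D(\hat f)\ge\frac12\int\big(1-s(x)s(x')\big)\,d\sigma\ge\frac{1-r}2\Big(|\sigma|-\sum_l\langle\gamma_l,s\rangle^2\Big). \tag{2}$$

Take $f\equiv\frac12$ and bounded $g_l$ with $\|g_l-\gamma_l\|\le\varepsilon$. If $\hat f$ matches these metrics, then $\langle g_l,s\rangle=0$, and the sum in (2) is at most $m\varepsilon^2$. Let $\varepsilon\to0$, and take the supremum over $\sigma$ and $r$. □

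### A.2 Gaussian Coins

By dominated convergence, $u_r(p)$ is jointly continuous on $[0,1]\times[0,1]^Q$. Write $a_i=\Phi^{-1}(p_i)\in[-\infty,\infty]$, with $\varphi(\pm\infty)=0$.

**Lemma 1.** *For $0<r<1$, there are measurable $w_{ij}=w_{ij}(r,p)\ge0$ such that:*

1. *$\partial_ru_r(p)=-\sum_{i<j}w_{ij}$.*
2. *If $h_i=\varphi(a_i)\alpha_i$, then*
$$\frac{d^2}{dt^2}\Big|_{t=0}u_r(p+th)=\sum_{i<j}w_{ij}\big[r(\alpha_i^2+\alpha_j^2)-2\alpha_i\alpha_j\big].$$
3. *$\sum_{i<j}w_{ij}\le\kappa(r)$.*

*Proof.* We have $u_r(p)=1-F(a)-F(-a)$, where

$$F(a):=\Pr\{G_i\le a_i\ \forall i\}=\mathbb E_Z\prod_i\Phi\Big(\frac{a_i-\sqrt rZ}{\sqrt{1-r}}\Big). \tag{3}$$

For $i\ne j$, let $F_{ij}=\partial_{a_i}\partial_{a_j}F\ge0$, interpreted as zero if $a_i$ or $a_j$ is infinite. Set $w_{ij}=F_{ij}(a)+F_{ij}(-a)$.

Infinite coordinates do not move along $h$. A coordinate equal to $-\infty$ makes $F$ vanish identically, and one equal to $+\infty$ can be deleted. Since $e_Q$ increases with $Q$, it suffices to analyze $F$ with all coordinates finite.

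Part 1 is Plackett's identity $\partial_rF=\sum_{i<j}F_{ij}$ [13].

For part 2, we compute as in [14, 15]. The variables $G_j-rG_i$ are independent of $G_i$, so

$$\frac{\partial F}{\partial p_i}=\frac{\partial_{a_i}F}{\varphi(a_i)}=\Pr\{G_j-rG_i\le a_j-ra_i\ \ \forall j\ne i\}.$$

On the right-hand side, $\partial_{a_i}$ acts as $-r\sum_{j\neq i}\partial_{a_j}$. Therefore

$$\varphi(a_i)^2\frac{\partial^2F}{\partial p_i^2}=-r\sum_{j\ne i}F_{ij},\qquad\varphi(a_i)\varphi(a_j)\frac{\partial^2F}{\partial p_i\partial p_j}=F_{ij}.$$

The same calculation applies to $F(-a)$, because $-a_i=\Phi^{-1}(1-p_i)$. Adding the two contributions gives part 2.

For part 3 with $Q=2$, the function $F_{12}$ is a bivariate normal density, which is at most $1/(2\pi\sqrt{1-r^2})$.

For general $Q$, let $\Pi(y)=\prod_i\Phi(y_i)$, with subscripts denoting partial derivatives. By (3), $F(a)=\mathbb E\,\Pi(c+s\mathbf 1)$, where $c=a/\sqrt{1-r}$ and $s$ is normal with density at most $\sqrt{(1-r)/(2\pi r)}$. Since $\Pi_{ij}\ge0$ for $i\ne j$,

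$$\sum_{i\ne j}F_{ij}(a)\le\frac J{\sqrt{2\pi r(1-r)}},\qquad J:=\int_{\mathbb R}\sum_{i\ne j}\Pi_{ij}(c+s\mathbf 1)\,ds .$$

The second derivative of $s\mapsto\Pi(c+s\mathbf 1)$ integrates to zero, and $\Pi_{ii}(y)=-y_i\Pi_i(y)$. Hence

$$J=\sum_i\int(c_i+s)\,\varphi(c_i+s)\prod_{j\ne i}\Phi(c_j+s)\,ds=\mathbb E\,Z_{\arg\max_i(Z_i-c_i)}\le e_Q .$$

Finally, $\sum_{i<j}w_{ij}$ is the average of $\sum_{i\ne j}F_{ij}(a)$ and $\sum_{i\ne j}F_{ij}(-a)$. □

### A.3 Annealing

*Proof of the bound in Theorem 2.* Fix $r\in(0,1)$ and a stochastic classifier $p$. By part 3 of Lemma 1, the weights

$$b_{ij}=w_{ij}\big(r,p(x_1),\dots,p(x_Q)\big)/\kappa(r)$$

define a subgraph $\sigma=\sigma(r,p)$. For $\alpha:\mathcal X\to\mathbb R$, put $h_\alpha=\varphi(\Phi^{-1}(p))\,\alpha$. Averaging parts 1 and 2 over $\mathcal S$ gives

$$\partial_rU_r(p)=-\kappa(r)|\sigma|,\qquad\frac{d^2}{dt^2}\Big|_{t=0}U_r(p+th_\alpha)=-2\kappa(r)H_{\sigma,r}(\alpha). \tag{4}$$

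Let $\mathcal P$ be the compact polytope of stochastic classifiers with the same $m$ metrics as $f$, and let $M(r)=\min_{\mathcal P}U_r$. Then $M$ is continuous on $[0,1]$, and $M(1)\le D(f)$. Since $|\partial_rU_r|\le\kappa(r)$, the function $M$ is locally Lipschitz on $(0,1)$.

Let $r$ be a point where $M$ is differentiable, and let $p$ be a minimizer at $r$. The function $r'\mapsto U_{r'}(p)-M(r')$ is nonnegative and vanishes at $r$. Hence $M'(r)=-\kappa(r)|\sigma|$.

The $\alpha$ with $\langle g_l,h_\alpha\rangle=0$ for all $l$ form a subspace of codimension at most $m$. For such $\alpha$, we have $p+th_\alpha\in\mathcal P$ for all small $|t|$, because $h_\alpha$ vanishes wherever $p\in\{0,1\}$. Minimality and (4) give $H_{\sigma,r}(\alpha)\le0$. Any subspace on which $H_{\sigma,r}$ is positive definite therefore has dimension at most $m$. Thus $|\sigma|\le R_m(r)$, and

$$M(0)=M(1)-\int_0^1M'(r)\,dr\le D(f)+B_m.\qquad\square$$

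### A.4 Running Time

The argument above uses only second-order optimality. We first show that an approximate version suffices. Let $N=|\mathcal X|$, and let $|\cdot|_2$ be the Euclidean norm.

**Lemma 2.** *Suppose that $H_{\sigma,r}(\alpha)\le\zeta|\alpha|_2^2$ on a subspace of codimension at most $m$, where $\zeta\ge0$. If $\tau>0$ and $r(1+\tau)<1$, then*

$$|\sigma|\le R_m\big(r(1+\tau)\big)+\frac{N\zeta}{r\tau}.$$

*Proof.* Let $A$ be the matrix of $\sigma$, and let $C=\operatorname{diag}(\sigma_1)+(\zeta/r)I$. Then $A\preceq C$, and $A-rC$ has at most $m$ positive eigenvalues. Let $\chi$ minimize $\chi^\top(C-(1+\tau)A)\chi$ over $[0,1]^{\mathcal X}$. Consider the subgraph $\sigma'(x,x')=\chi(x)\chi(x')\sigma(x,x')$.

First-order optimality gives $C\chi\le(1+\tau)A\chi$ wherever $\chi>0$. Hence

$$H_{\sigma',r(1+\tau)}(\alpha)\le(\chi\alpha)^\top(A-rC)(\chi\alpha),$$

and so $\operatorname{rank}_{r(1+\tau)}(\sigma')\le m$. The minimum value is at least $-\tau|\sigma'|$, since $A\preceq C$. It is at most $N\zeta/r-\tau|\sigma|$, the value at $\chi\equiv1$. Comparing the two proves the claim. □

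*Proof of the running time in Theorem 2.* Choose small $\tau$ and $\eta$, and a grid on $[\tau,1-\tau]$ with spacing $\theta\le\tau$. Call $x$ *free* if $\eta<p(x)<1-\eta$. Call $h$ *admissible* if $|h|_2=1$, it is supported on the free points, and it is orthogonal to the metrics.

For $r\in[\tau,1-\tau]$, formula (3) bounds the third derivative of $U_r$ along an admissible $h$, within distance $\eta/2$ of $p$, by some $K=\mathrm{poly}(Q,1/\tau,1/\eta)\ge2$. Applying Plackett's identity twice gives $|\partial_r^2U_r|\le\mathrm{poly}(Q,1/\tau)$. Put $\delta=\eta/K$.

Start from $p=f$, and visit the grid in decreasing order. At each $r$, while some admissible $h$ has second derivative below $-\eta$, move to the better of $p\pm\delta h$. Finding $h$ is an eigenvector computation. Each move stays in $\mathcal P$ and lowers $U_r\in[0,1]$ by at least $\eta\delta^2/3$, by Taylor's theorem. So there are polynomially many moves at each grid point.

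When no move remains, let $\sigma=\sigma(r,p)$. Each $F_{ij}$ is at most the bivariate normal density at $(a_i,a_j)$, and $\varphi(\Phi^{-1}(\eta))\le\sqrt\eta$. Pairs with a non-free endpoint therefore have $\sigma$-mass $O(Q^2\sqrt{\eta/\tau})$.

Apply (4) to $\alpha$ restricted to the free points, and use $\kappa\ge1/\pi$ and $|h_\alpha|_2\le|\alpha|_2$. This gives the hypothesis of Lemma 2 with $\zeta=O(Q^2\sqrt{\eta/\tau})$. Passing to the next grid point then raises $U$ by at most

$$\theta\,\kappa(r)\Big(R_m\big(r(1+\tau)\big)+N\zeta/\tau^2\Big)+\theta^2\,\mathrm{poly}(Q,1/\tau).$$

The two end intervals, which the grid omits, cost $O(e_Q\sqrt\tau)$. Setting $R_m=1$ on $[1,\infty)$ and summing,

$$U_0(p)\le D(f)+\int_0^1\kappa(r)R_m(r+2\tau)\,dr+O(e_Q\sqrt\tau)+(\theta+N\zeta)\,\mathrm{poly}(Q,1/\tau).$$

By monotonicity, $R_m(r+2\tau)-R_m(r)$ lies in $[0,1]$ and has integral at most $2\tau$. Its integral against $\kappa$ is therefore $O(e_Q\sqrt\tau)$. Choosing $\tau$, and then $\theta$ and $\eta$, inverse-polynomially small completes the proof. □

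### A.5 Upper Bound

We use Lyapunov's theorem in the following form [5, 6]. If $\mu$ has no point masses, $g$ is an integrable vector-valued function and $v:C\to[0,1]$ is measurable on a measurable set $C$, then some $A\subseteq C$ has $\int_Ag\,d\mu=\int_Cvg\,d\mu$.

*Proof of Theorem 3.*

**Step 1: finitely many values.** For a large integer $K$, apply Lyapunov's theorem on $\{f<1\}$ to the fractional part of $Kf$. The classifier $(\lfloor Kf\rfloor+\mathbf 1_A)/K$ has the same metrics as $f$, and disorder at most $D(f)+2/K$. So we may assume that $f$ takes finitely many values.

**Step 2: finite quotients.** Take a refining sequence of finite partitions $\mathcal C_n$ that separates points and generates the Borel sets, with $f$ constant on the cells of $\mathcal C_1$. Mapping points to cells, and averaging the metrics over cells, gives a finite problem with profile $R_m^{(n)}$. We claim that, for each $r$,

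$$\limsup_nR_m^{(n)}(r)\le R_m(r). \tag{5}$$

Along a subsequence, choose subgraphs $\sigma^n$ of the quotients with $\operatorname{rank}_r(\sigma^n)\le m$, whose masses tend to the left-hand side. Regard their weights as functions on $\mathcal X^Q$. Along a further subsequence, these converge weakly in $L^2(\mathcal S)$. The limits are nonnegative and sum to at most one, so they define a subgraph $\sigma$ with the limiting mass.

Suppose that $\operatorname{rank}_r(\sigma)>m$. Then the matrix of $H_{\sigma,r}$ on some $m+1$ functions is positive definite. By density in $L^2(\sigma_1)$, we may take these functions to be constant on the cells of a single $\mathcal C_{n_0}$. By weak convergence, the corresponding matrix of $H_{\sigma^n,r}$ is positive definite for large $n$. This is a contradiction, which proves (5).

Since $\kappa$ is integrable, Theorem 2 and the reverse Fatou lemma give classifiers $p_n$, constant on the cells of $\mathcal C_n$, that match the metrics and satisfy

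$$U_0(p_n)\le D(f)+B_m+o(1).$$

**Step 3: exact rounding.** In each cell $c$, use Lyapunov's theorem to halve the integrals of $1,g_1,\dots,g_m$. Halve each half in the same way, and continue. Reading the choices as binary digits gives, after a change on a null set, a score $q:c\to[0,1)$ such that

$$\int_{c\cap\{q\in I\}}g_l\,d\mu=|I|\int_cg_l\,d\mu$$

for every interval $I\subseteq[0,1)$. As in the variable binning of [1], draw independent uniform shifts $t_c\in[0,1)$, and set

$$\hat f(x)=\mathbf 1\{(q(x)+t_c)\bmod1<p_n(c)\}\qquad(x\in c).$$

Every choice of shifts matches the metrics exactly.

With probability $1-o(1)$ under $\mathcal S$, distinct points of the tuple lie in distinct cells. Their decisions are then independent, with means given by $p_n$. Repeating a coordinate can only increase $u_0(p)=1-\prod_ip_i-\prod_i(1-p_i)$, so $\mathbb E\,D(\hat f)\le U_0(p_n)+o(1)$. For large $n$, some choice of shifts therefore has disorder at most $D(f)+B_m+\varepsilon$.

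**Step 4: the bound in terms of $\beta_m$.** Since $e_2=1/\sqrt\pi$, we have $\kappa(r)\le e_Q/\sqrt{2\pi r(1-r)}$ for $Q=2$ as well. Also $R_m(r)\le\min\{1,2\beta_m/(1-r)\}$. Substitute $r=\cos^2\omega$, and let $\sin^2\omega_0=2\beta_m\le1$. Then

$$B_m\le e_Q\sqrt{\tfrac2\pi}\int_0^{\pi/2}\min\Big\{1,\frac{\sin^2\omega_0}{\sin^2\omega}\Big\}d\omega=e_Q\sqrt{\tfrac2\pi}\,(\omega_0+\sin\omega_0\cos\omega_0).$$

The last factor is at most $2\sin\omega_0$, as one sees by differentiating. This gives $B_m\le4e_Q\sqrt{\beta_m/\pi}$. □

### A.6 Unknown Metrics

*Proof of Theorem 4.* Let $\mathcal A$ be the set of deterministic classifiers with disorder at most $D(f)+B_k+\varepsilon$. Let $\Sigma$ be a positive semidefinite operator on $L^2(\mu)$ with trace at most one. Its $(k+1)$st eigenvalue is at most $1/(k+1)$. Apply Theorem 3 to bounded approximations of its top $k$ eigenfunctions. Since $\|\hat f-f\|\le1$,

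$$\inf_{\hat f\in\mathcal A}\langle\hat f-f,\Sigma(\hat f-f)\rangle\le\frac1{k+1}.$$

These operators form a convex weak\*-compact set, on which each payoff is affine and continuous. By the minimax theorem [17], some finite mixture over $\mathcal A$ has expected payoff at most $1/k$ against every $\Sigma$. Taking $\Sigma$ to be the projection onto $g$ proves $k$-accuracy.

For the converse, $s=2(\hat f-f)$, so $\mathbb E\langle\gamma_l,s\rangle^2\le4\|\gamma_l\|^2/k\le2Q/k$. Take expectations in (2), and then the supremum over $\sigma$ and $r$. □

### A.7 Stochastic Ensembles

*Proof of Theorem 5.* First consider two predictors, with weights $\lambda$ and $1-\lambda$. Let $v_j(x)$ be the probability that $\hat f_j$ is not unanimous, given $x_1=x$. Apply Theorem 3 to $f\equiv\lambda$, with the $m+1$ metrics

$$v_1-v_2\qquad\text{and}\qquad L_l(x,\hat f_1(x))-L_l(x,\hat f_2(x))\quad(l\in[m]).$$

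This gives a set $A$ with $D(\mathbf 1_A)\le B_{m+1}+\varepsilon'$. Use $\hat f_1$ on $A$ and $\hat f_2$ elsewhere. The result matches the mixture's metrics, and its disorder is at most

$$D(\mathbf 1_A)+\int_Av_1\,d\mu+\int_{A^c}v_2\,d\mu=D(\mathbf 1_A)+\lambda D(\hat f_1)+(1-\lambda)D(\hat f_2).$$

For $n$ predictors, merge in this way from the leaves to the root of a Huffman tree for the weights. The total added disorder is at most $B_{m+1}+\varepsilon'$ times the expected depth of a leaf. That depth is at most the entropy plus one. □

### A.8 Gaussian Data

*Proof of Theorem 6.* Isaksson and Mossel [18, Theorem 1.2], extending a theorem of Borell, show that halfspaces maximize $\Pr\{x_1,\dots,x_Q\in A\}$ among sets $A$ of a given measure. Take $f\equiv\frac12$ and $g_1\equiv1$, and apply this to both decision regions. This proves the lower bound.

For the upper bound, we use a local-to-global argument as in [8]. Fix $r<\rho$, and suppose that $\operatorname{rank}_r(\sigma)\le m$. Put $v(x)=x/|x|_2$. The coordinates of $\sqrt d\,v$ are orthonormal in $L^2(\mu)$. Summing (1) over the coordinates of $v$, and using Bessel's inequality,

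$$\int v(x)\cdot v(x')\,d\sigma\le r|\sigma|+\frac{mQ}{2d}.$$

The left-hand side is at least $\rho|\sigma|-Q^2\,\mathbb E|v(x_1)\cdot v(x_2)-\rho|$, and this expectation tends to zero by the law of large numbers. Hence $R_m(r)\to0$. Dominated convergence gives $B_m\le\int_\rho^1\kappa+o(1)$.

For $Q=2$, both $u_\rho(\frac12,\frac12)$ and $\int_\rho^1\kappa$ equal $\arccos(\rho)/\pi$. For $Q\ge3$, put $z=\sqrt{(1-\rho)/\rho}$. The two quantities are then

$$\mathbb E\Big[\Phi\big(z\max_iZ_i\big)-\Phi\big(z\min_iZ_i\big)\Big]\qquad\text{and}\qquad e_Q\sqrt{2/\pi}\,\arccos\sqrt\rho .$$

In each case, expanding at $\rho=1$ gives the stated asymptotics. □

### A.9 Log-Concave Data

*Proof of Theorem 7.* Substituting $y=1-r$ gives the upper bound:

$$B_m\le\frac1\pi\int_0^1\min\Big\{1,\frac{W_m}{\sqrt y}\Big\}\frac{dy}{\sqrt y}=\frac2\pi W_m\ln\frac e{W_m}.$$

For the lower bound, let $P_T$ be the diffusion semigroup. Convexity of $V$ gives the standard estimates [16, 19]

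$$\|\nabla P_Th\|_\infty\le\frac{\|h\|_\infty}{\sqrt{2T}},\qquad\|F-P_TF\|_1\le\sqrt{2T}\,\|\nabla F\|_1,$$

for bounded $h$ and bounded Lipschitz $F$. For $s=2\hat f-1$, define

$$\Lambda(T):=1-\langle s,P_Ts\rangle=\|s-P_Ts\|_1 .$$

By the spectral theorem, $\Lambda$ is nondecreasing and concave, with $\Lambda(0)=0$. Also $\Lambda(t)=2D(\hat f)$.

We first smooth and truncate, in the manner of [20]. Let $h=P_{t/2}s$, and let $F$ be $2h$ truncated to $[-1,1]$. Since $\int(1-h^2)\,d\mu=\Lambda(t)$, we have $\mu\{|h|\le\frac12\}\le\frac43\Lambda(t)$. Therefore

$$\|\nabla F\|_1\le\frac{8\Lambda(t)}{3\sqrt t},\qquad\|s-F\|_1\le2\|s-h\|_1\le2\Lambda(t).$$

For $K\ge1$, it follows that

$$\Lambda(K^2t)\le2\|s-F\|_1+\|F-P_{K^2t}F\|_1\le8K\Lambda(t)=16K\,D(\hat f). \tag{6}$$

Now suppose that $\operatorname{rank}_r(\sigma)\le m$, and put $K=(1-r)^{-1/2}$ and $T=K^2t$. Take $f\equiv\frac12$, with bounded metrics within $\varepsilon$ of the functions $P_{T/2}\gamma_l$ in $L^2(\mu)$. If $\hat f$ matches them, then $\alpha=P_{T/2}s$ has $|\langle\gamma_l,\alpha\rangle|\le\varepsilon$.

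Since $Q=2$ and $\mathcal S$ is symmetric, we have $\sigma\le\mathcal S$ and $\sigma_1\le\mu$. In particular,

$$\int\alpha^2d\sigma_1\ge|\sigma|-\int(1-\alpha^2)\,d\mu=|\sigma|-\Lambda(T).$$

By (1), and then by the concavity of $\Lambda$,

$$(1-r)\big(|\sigma|-\Lambda(T)-m\varepsilon^2\big)\le\frac12\int\big(\alpha(x)-\alpha(x')\big)^2d\sigma\le\Lambda(T+t)-\Lambda(T)\le\frac tT\,\Lambda(T).$$

Because $t/T=1-r$, this and (6) give

$$|\sigma|-m\varepsilon^2\le2\Lambda(T)\le\frac{32\,D(\hat f)}{\sqrt{1-r}}.$$

Let $\varepsilon\to0$, and take the supremum over $\sigma$ and $r$. □
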